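# The Complexity of Certifying Differential Privacy with a SAT Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which loop-free probabilistic programs can be certified as differentially private by a polynomial-time verifier with a perfect SAT solver. We ask this first for a given program, and then when the programmer may rewrite the program to suit the verifier.

For given programs we classify the approximation problem left open by Gaboardi, Nissim and Purser, up to randomized reductions. With inverse-polynomial additive slack in $\delta$ and polynomially bounded $e^\varepsilon$, it is equivalent to unsatisfiability. With multiplicative slack in $e^\varepsilon$ and $\delta$, and in particular for pure privacy, it is equivalent to $\forall\exists$-satisfiability.

Our main result is that rewriting does not remove the second quantifier. Assume that the decisional Diffie–Hellman problem is subexponentially hard and that the polynomial hierarchy does not collapse. Then, for all sufficiently small constants $0<\gamma<\eta$, every sound SAT-aided verifier fails in two ways. There are $1$-differentially private programs on $n$ records such that no program within statistical distance $0.9$ has polynomial size and a polynomial-size certificate of $(n^\gamma,2^{-n^\eta})$-privacy. There are also statistical tasks with efficient $(1,2^{-\Omega(n)})$-private solutions from $n$ samples, but with no such certified solution from any polynomial number of samples. Both constructions use records of polynomial length.

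## 1 Introduction

Proofs of differential privacy [11] are easy to get wrong, and many type systems and program logics have been built to check them [2, 4, 27, 31]. A common design asks the programmer for a program with annotations, such as sensitivities or couplings. The tool turns these into deterministic side conditions, which are passed to a solver.

Gaboardi, Nissim and Purser [15] proved that deciding pure differential privacy of a loop-free program is $\mathsf{coNP}^{\#\mathsf P}$-complete. They suggested that verification may need solvers that combine quantifiers with counting. They also showed that approximating the privacy parameters is $\mathsf{NP}$-hard and $\mathsf{coNP}$-hard, and left its classification open.

These results leave room for a complete verification method, for three reasons. A tool may overestimate the parameters slightly. SAT solvers often succeed despite $\mathsf{NP}$-hardness. Most importantly, the programmer cooperates: a rejected program can be rewritten, and the new program only has to do the same job.

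The last point can change the answer entirely. It is undecidable whether a machine runs in polynomial time, yet every polynomial-time machine has an equivalent clocked one. The hard instances in the approximation result of [15] have the same weakness. Whenever they satisfy the stronger guarantee, they are equivalent to a few lines of randomized response.

We therefore ask: *given a perfect SAT solver, is there a sound verification method in which every efficient private computation can be expressed and certified?*

### 1.1 Contributions

We model a method as an arbitrary sound polynomial-time verifier with a SAT oracle. This covers every type system or logic for loop-free programs whose derivations can be checked efficiently, apart from quantifier-free side conditions over Booleans and bounded integers.

- **Approximating the parameters (Theorem 6).** One SAT query certifies any $(\varepsilon,\delta)$-private circuit $\psi$ as $(\varepsilon,\delta+\zeta)$-private. The query is built in randomized time polynomial in the input length, $e^\varepsilon$ and $1/\zeta$. With multiplicative slack, one $\forall\exists$ query suffices for every $\delta\ge0$, and the problem is $\Pi_2^p$-hard already for $\delta=0$. These results are unconditional.

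- **Rewriting does not help (Theorem 8).** Assume subexponential decisional Diffie–Hellman (DDH) and that the polynomial hierarchy does not collapse. Then no SAT-aided verifier can certify polynomial-size replacements for all $1$-private circuits. This holds even if the replacement may be at statistical distance $0.9$ and need only be certified $(n^\gamma,2^{-n^\eta})$-private, for small constants $\gamma<\eta$.

- **More data does not help (Theorem 8).** Under the same assumptions, the failure persists for statistical tasks that have efficient $(1,2^{-\Omega(n)})$-private solutions. The replacement may use any polynomial number of samples and need only succeed with probability $0.05$.

Under subexponential DDH the last two results are equivalences. A verifier that is complete in either weak sense exists exactly when $\Pi_2^p\subseteq\mathsf{MA}^{\mathsf{NP}}$. In that case some verifier certifies all private circuits without any rewriting, up to a factor of two in $e^\varepsilon$ and $\delta$.

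**The obstacle and the idea.** A bound on the sensitivity of a circuit is a $\mathsf{coNP}$ statement, so the solver certifies it for free. By our first result, it also certifies privacy up to any noticeable $\delta$. The difficulty must therefore lie in very rare executions, and these are the executions that a programmer is free to change.

We force the rare executions to survive rewriting. Our programs output cryptographic proofs of statements of the form "I know a secret from the data, or I know $b$ with $R(a,b)$". A program normally uses the secret. Occasionally it guesses $b$, and those executions provide the cover that makes it private. If some $a$ has no $b$, then no efficient program can provide that cover. A privacy certificate for *any* useful replacement is thus a proof of $\forall a\,\exists b\,R(a,b)$.

## 2 Preliminaries

We write $[k]=\{0,\dots,k-1\}$, and $\log$ has base two.

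### 2.1 Circuits and differential privacy

Loop-free Boolean programs with fair coins are equivalent to randomized circuits [15], so we work with circuits. A circuit $\psi$ reads a dataset $x$ of $n$ records of equal length. Its size $|\psi|$ includes its input gates. Two datasets are *neighbors* if they differ in at most one record.

**Definition 1.** A circuit $\psi$ is $(\varepsilon,\delta)$-*private* if, for all neighbors $x,x'$ and all events $S$,
$$\Pr[\psi(x)\in S]\le e^\varepsilon\Pr[\psi(x')\in S]+\delta .$$
It is $\varepsilon$-*private* if this holds with $\delta=0$.

As in [15], algorithms receive $\alpha=e^\varepsilon$ and $\delta$ as rationals. Privacy is equivalent to $H_\alpha(x,x')\le\delta$ for all neighbors, where
$$H_\alpha(x,x')=\sum_o\max\bigl(0,\ \Pr[\psi(x)=o]-\alpha\Pr[\psi(x')=o]\bigr).$$

The following form of amplification by sampling lets us ignore constants.

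**Lemma 2.** Let $\psi_0$ be $(\ln320,\delta)$-private. Replace each record by a block of $512$ records, choose one record uniformly from each block, and run $\psi_0$. The resulting circuit is $(1,\delta/512)$-private.

*Proof.* Fix neighbors $x,x'$, an event, and the choices outside the block where $x$ and $x'$ differ. Let $p_1,\dots,p_{512}$ be the probabilities of the event under $x'$ for the choices in that block, and let $p'$ be their mean. Under $x$, one of them is replaced by some $p^*$. We have $p^*\le320p_i+\delta$ for every $i$, so $p^*\le320p'+\delta$. The probability under $x$ is at most $p'+p^*/512\le e\,p'+\delta/512$. ∎

A *statistical task* is a set of pairs $(D,S)$, where $D$ is a distribution on records and $S$ is a set of correct outputs. A circuit on $N$ records *solves* it with probability $p$ if $\Pr[\psi(D^N)\in S]\ge p$ for every pair.

### 2.2 SAT-aided verifiers

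**Definition 3.** A *verifier* is a probabilistic polynomial-time algorithm $V(\psi,\alpha,\delta,\pi)$ with a SAT oracle. It must be sound: if $\psi$ is not $(\ln\alpha,\delta)$-private, then $V$ accepts with probability at most $1/3$ for every string $\pi$.

The verifier *certifies $\psi$ as $(\varepsilon,\delta)$-private at cost $T$* if it accepts, with probability at least $2/3$, some input $(\psi,\alpha',\delta',\pi)$ of length at most $T$ with $\alpha'\le e^\varepsilon$ and $\delta'\le\delta$.

The cost counts both the program and its certificate. The time needed to find them is unrestricted.

### 2.3 The class $\mathsf{MA}^{\mathsf{NP}}$

The problem $\forall\exists$-SAT asks whether $\Phi=\forall a\,\exists b\,R(a,b)$ is true, for a circuit $R$. It is $\Pi_2^p$-complete. We write $m$ for the size of $R$ and pad $a$ and $b$ to $m$ bits each. We call $a$ a *counterexample* if no $b$ satisfies $R(a,b)$.

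In an $\mathsf{MA}^{\mathsf{NP}}$ protocol, Merlin sends one message to a probabilistic polynomial-time Arthur who has a SAT oracle.

**Fact 4.** If $\Pi_2^p\subseteq\mathsf{MA}^{\mathsf{NP}}$, then $\mathsf{PH}=\Sigma_3^p=\mathsf{MA}^{\mathsf{NP}}$.

The first equality is the theorem of Boppana, Håstad and Zachos [6] relativized to SAT. For the second, Merlin also sends the outermost witness of a $\Sigma_3^p$ statement.

### 2.4 The cryptographic assumption

**Assumption 5 (subexponential DDH).** A deterministic polynomial-time algorithm maps $1^\kappa$ to a group $G$ of prime order $q>2^\kappa$ with a generator $g$. Elements have unique encodings of $\mathrm{poly}(\kappa)$ bits, and membership and multiplication take polynomial time. For all large $\kappa$, no circuit of size $2^\kappa$ distinguishes $(g^u,g^v,g^{uv})$, for uniform $u,v\in\mathbb Z_q$, from a uniform triple with advantage above $2^{-\kappa}$.

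If the groups are available only as advice, our lower-bound proofs yield $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$ instead. This also collapses the hierarchy [30].

The assumption gives subexponentially secure one-way functions. The standard construction [16, 28], with a polynomially scaled security parameter, then gives a stateless signature scheme with perfect correctness and deterministic verification. Under a chosen-message attack, circuits of size $2^\kappa$ sign a new message with probability at most $2^{-\kappa}$.

## 3 The complexity of approximating the privacy parameters

We consider two promise problems. Each takes $\psi$, rationals $\alpha\ge1$ and $\delta\in[0,1]$, and a slack $\zeta=1/s$ with $s$ in unary. In both, the yes-instances are the $(\ln\alpha,\delta)$-private circuits.

- In **Additive-DP** we require $\alpha\le s$, and the no-instances are the circuits that are not $(\ln\alpha,\delta+\zeta)$-private.
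- In **Relative-DP** the no-instances are the circuits that are not $(\ln((1+\zeta)\alpha),(1+\zeta)\delta)$-private.

**Theorem 6.** Under bounded-error randomized polynomial-time many-one reductions:

1. Additive-DP is equivalent to unsatisfiability.
2. Relative-DP is equivalent to $\forall\exists$-SAT.

Moreover, for each fixed $\varepsilon>0$, it is $\Pi_2^p$-hard to distinguish $\varepsilon$-private circuits from circuits that are not $\varepsilon'$-private for any finite $\varepsilon'$. This holds for circuits with one input bit.

We use the set lower bound protocol of Goldwasser and Sipser. The form below follows by making its error exponentially small, fixing Arthur's coins, and taking a union bound.

**Lemma 7 ([18]).** Let a nondeterministic circuit define sets $S_y$ of fixed-length strings, and let $1/\tau$ be given in unary. In randomized polynomial time one can construct a nondeterministic circuit $\Gamma$ such that, with probability at least $0.9$, the following holds for all $y$ and all integers $j\ge1$:

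- if $|S_y|\ge j$, then $\Gamma(y,j)$ accepts;
- if $|S_y|\le(1-\tau)j$, then $\Gamma(y,j)$ rejects.

The same holds when both circuits may have SAT gates.

### 3.1 Upper bounds

Let $\psi$ use $\rho$ coins and write $\alpha=A/B$ with $A,B$ positive integers. Let $N(x,o)$ count the coin strings on which $\psi(x)$ outputs $o$. Apply Lemma 7 to these sets, and let $\tilde N(x,o)$ be the largest accepted $j$, or $0$ if there is none. When the lemma succeeds,
$$N(x,o)\le\tilde N(x,o)\le N(x,o)/(1-\tau).$$
The predicate $\tilde N(x,o)\ge j$ is in $\mathsf{NP}$, so $\tilde N$ can be computed with a SAT oracle.

**Additive-DP.** The subtraction in $H_\alpha$ can be removed, since
$$\sum_o\max\bigl(B\,N(x,o),\,A\,N(x',o)\bigr)=B2^\rho\bigl(\alpha+H_\alpha(x,x')\bigr).$$
Let $T_{x,x'}$ be the set of pairs $(o,i)$ with $1\le i\le\max(B\tilde N(x,o),A\tilde N(x',o))$. It has a nondeterministic membership circuit. Its size lies between the displayed quantity and $1/(1-\tau)$ times that quantity.

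Apply Lemma 7 again, with
$$\tau=\frac1{2s(s+2)},\qquad J=\lceil B2^\rho(\alpha+\delta+\zeta)\rceil,$$
using the same $\tau$ in both applications. If $H_\alpha(x,x')>\delta+\zeta$, then $|T_{x,x'}|\ge J$. If $H_\alpha(x,x')\le\delta$, then $|T_{x,x'}|\le(1-\tau)J$, because $(1-\tau)^2\ge(\alpha+\delta)/(\alpha+\delta+\zeta)$.

Thus, with probability at least $0.8$, the SAT question "is $(x,x',J)$ accepted for some neighbors $x,x'$?" has answer no on a yes-instance and yes on a no-instance.

**Relative-DP.** Take $\tau=\zeta/4$, so that $(1-\tau)^2(1+\zeta)\ge1$. Put $W=4sB2^\rho$. Now let $T_{x,x'}$ be the set of pairs $(o,i)$ with
$$1\le i\le(4s-1)B\,\tilde N(x,o)-4sA\,\tilde N(x',o).$$
Membership is decidable with a SAT oracle. The bounds on $\tilde N$ give
$$(1-\tau)\,H_{(1+\zeta)\alpha}(x,x')\ \le\ |T_{x,x'}|/W\ \le\ H_\alpha(x,x').$$
Set $J=\lfloor(1-\tau)(1+\zeta)W\delta\rfloor+1$. On a yes-instance, all neighbors have $|T_{x,x'}|\le W\delta\le(1-\tau)J$. On a no-instance, some neighbors have $|T_{x,x'}|\ge J$. Lemma 7 with SAT gates turns this distinction into a single $\Sigma_2^p$ question.

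### 3.2 Lower bounds

For Additive-DP we argue as in [15]. Given a formula $\phi$, the circuit $\psi(x,z)=z\wedge\phi(x)$ is $0$-private if $\phi$ is unsatisfiable. Otherwise it is not private for any $\delta<1$.

For Relative-DP, take $\Phi=\forall a\,\exists b\,R(a,b)$ and an integer $h\ge1$ with $1+2^{-h}\le e^\varepsilon$. On input bit $z$, the circuit draws $a$ and $b$ uniformly and follows one of three branches.

- With probability $1/2$, it outputs $a$ if $R(a,b)$ holds, and $\bot$ otherwise.
- With probability $2^{-m-h-1}$, it outputs $a$ if $z=1$, and $\bot$ otherwise.
- With the remaining probability, it outputs $\bot$.

Suppose $\Phi$ is true. Under $z=0$, each $a$ has probability at least $2^{-2m-1}$ and $\bot$ has probability at least $1/2$. Setting $z=1$ adds $2^{-2m-h-1}$ to each $a$ and removes $2^{-m-h-1}$ from $\bot$. All probability ratios are therefore at most $1+2^{-h}$.

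If $\Phi$ is false, a counterexample has probability zero under $z=0$ and positive probability under $z=1$. This proves Theorem 6. ∎

## 4 The complexity of certifying rewritten programs

The last circuit is exponentially close to one that ignores its input, so it says nothing about rewriting. Our main theorem shows that the hardness nevertheless survives.

**Theorem 8.** Under Assumption 5 there is a constant $\gamma_0>0$ such that, for all rationals $0<\gamma<\eta<1$ with $\gamma\le\gamma_0$, the following are equivalent.

1. $\Pi_2^p\subseteq\mathsf{MA}^{\mathsf{NP}}$.
2. Some verifier certifies every $(\ln\alpha,\delta)$-private circuit $\psi$ as $(\ln2\alpha,2\delta)$-private, at cost polynomial in the length of $(\psi,\alpha,\delta)$.
3. There are a verifier and a polynomial $p$ with this property for all large $n$. For every $1$-private circuit $\psi$ on $n$ records, some circuit within statistical distance $0.9$ of $\psi$ on every input is certified as $(n^\gamma,2^{-n^\eta})$-private at cost $p(|\psi|)$.
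4. There are a verifier and a polynomial $p$ with this property for all large $n$. Whenever a $(1,2^{-n/1024})$-private circuit $\psi$ on $n$ records solves a statistical task with probability $0.95$, some circuit on any number of records solves it with probability $0.05$ and is certified as $(n^\gamma,2^{-n^\eta})$-private at cost $p(|\psi|)$.

In particular, (3) and (4) are false unless the polynomial hierarchy collapses to its third level.

### 4.1 Tests

Let $c\ge1$ be a constant that depends only on the groups. It is fixed in Section 6. Call positive integers $(m,n,E)$ *admissible* if
$$1024\mid n,\qquad \log^2n\le m,\qquad (m^2E)^{c+1}\le n .$$
Call a circuit *weakly private* if it is $(E\ln4,\,2^{-m^2E})$-private.

A *test* receives an instance $\Phi$ of size $m$, admissible parameters, a string $a\in\{0,1\}^m$ and a circuit $\psi'$. It samples a dataset, runs $\psi'$ once on it, and decides whether the output passes. It runs in time $\mathrm{poly}(n,|\psi'|)$ and may draw uniformly from integer ranges.

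A test is *sound* if the following holds for every polynomial $p$ and all large $m$. When $a$ is a counterexample, every weakly private circuit of size at most $p(n)$ passes with probability below $0.03$.

Sections 6 and 7 prove the next two lemmas, under Assumption 5 and for all large $m$.

**Lemma 9.** There is a sound test such that, if $\Phi$ is true, some $1$-private circuit of size $\mathrm{poly}(n)$ on $n$ records passes with probability at least $0.95$ for every $a$.

**Lemma 10.** There is a sound test, and for each $\Phi$ and admissible parameters there is a statistical task, with two properties.

- Every circuit that solves the task with probability $0.05$ passes with probability at least $0.05$ for every $a$.
- If $\Phi$ is true, some $(1,2^{-n/1024})$-private circuit of size $\mathrm{poly}(n)$ on $n$ records solves the task with probability $0.95$.

### 4.2 Proof of Theorem 8

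**(1) implies (2).** Apply Theorem 6 and the relativized Sipser–Gács–Lautemann argument [22]. Some language in $\mathsf{PH}$ then contains all yes-instances and no no-instances of Relative-DP with $\zeta=1$. By Fact 4 it has an $\mathsf{MA}^{\mathsf{NP}}$ protocol. On input $(\psi,\alpha',\delta',\pi)$ with $\alpha'\ge2$, the verifier runs this protocol on $(\psi,\alpha'/2,\delta'/2)$ with message $\pi$. It rejects if $\alpha'<2$.

**(2) implies (3) and (4).** Use $\psi$ itself, with $\alpha=3$ and with $\delta=0$ or $\delta=2^{-\lfloor n/1024\rfloor}$.

**Each of (3) and (4) implies (1).** Put $\gamma_0=1/(2c+2)$. Choose an integer $D>4(c+1)$ with $D(\eta-\gamma)\ge3$. Given $\Phi$ of size $m$, set
$$n=1024\,m^D,\qquad E=\lceil n^\gamma\rceil .$$
For large $m$ these parameters are admissible and $n^\eta\ge m^2E$. Hence every $(n^\gamma,2^{-n^\eta})$-private circuit is weakly private. Small instances are decided directly.

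Use the test of Lemma 9 under (3), and that of Lemma 10 under (4). Merlin sends $(\psi',\alpha',\delta',\pi)$, of length at most a suitable fixed polynomial in $n$. Arthur does the following.

1. He checks that $\alpha'\le4^E$ and $\delta'\le2^{-m^2E}$. He checks that the verifier accepts, after reducing its error to $0.01$.
2. He implements the test with fair coins, to within statistical error $0.001$, and draws $O(m)$ independent coin tapes for it.
3. He asks the SAT oracle whether there is an $a$ for which $\psi'$ passes on less than a $0.04$ fraction of these tapes. He accepts if there is none.

By Hoeffding's inequality and a union bound, with probability $0.99$ the observed fraction is within $0.005$ of its expectation for all $2^m$ strings $a$ at once.

If $\Phi$ is true, apply (3) or (4) to the circuit from the corresponding lemma. This gives a certified $\psi'$ that passes with probability at least $0.05$ for every $a$. Arthur then accepts with probability at least $0.98$.

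Suppose $\Phi$ is false. If $\psi'$ is not weakly private, the first step rejects with probability at least $0.99$. Otherwise $\psi'$ passes with probability below $0.03$ at a counterexample, and the third step rejects with probability at least $0.99$. Thus $\forall\exists$-SAT is in $\mathsf{MA}^{\mathsf{NP}}$. ∎

### 4.3 Other privacy guarantees

A stronger complexity hypothesis allows a much larger $\delta$.

**Corollary 11.** Suppose Assumption 5 holds and, for some $\theta\in(0,1/2)$, $\forall\exists$-SAT has no Merlin–Arthur protocol with a SAT oracle that runs in time $O(2^{m^\theta})$. Then (3) and (4) are false with $(n^\gamma,2^{-n^\eta})$ replaced by $(\log n,\,2^{-(\log n)^{1+4/\theta}})$.

*Proof.* Take $n=2^{\lceil m^{\theta/2}\rceil}$ and $E=\log n$. For large $m$ these are admissible, and $m^2E\le(\log n)^{1+4/\theta}$. The protocol above would run in time $\mathrm{poly}(n)=2^{O(m^{\theta/2})}$. ∎

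Theorem 8 also applies when the replacement is certified in concentrated differential privacy. A $1$-zCDP circuit is $(1+2\sqrt{\ln(1/\delta)},\delta)$-private for every $\delta>0$ [10], so it suffices to choose $\gamma<\eta<2\gamma$.

## 5 Proofs that hide their witness

Both constructions use one proof system, assembled from known parts. These are the encryption behind the oblivious transfer protocols of [1, 25], the three-coloring protocol [17], and encrypted challenges as in [21, 26]. We give the details because we need exact hiding even for maliciously chosen keys.

### 5.1 Keys and offsets

A *key* is any triple $K=(K_1,K_2,K_3)\in G^3$. It can be written uniquely as $(g^u,g^v,g^{uv+z})$. We call $(u,v,z)$ its *exponents* and $z$ its *offset*. The shifted key $K[e]=(K_1,K_2,K_3g^{-e})$ has offset $z-e$.

For $y\in\mathbb Z_q$ and uniform $r,s\in\mathbb Z_q$, define
$$\mathrm{Enc}_K(y;r,s)=\bigl(g^rK_2^s,\ K_1^rK_3^sg^y\bigr).$$
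Strings are encrypted bit by bit. A ciphertext $(c_1,c_2)$ satisfies
$$c_1=g^{r+vs},\qquad c_2/c_1^u=g^{y+zs}.\tag{1}$$
We use three facts.

- If $z\ne0$, the ciphertext is uniform in $G^2$. We call such a key *lossy*.
- If $z=0$, the ciphertext is distributed as $(g^r,K_1^rg^y)$, and $u$ recovers $g^y$.
- By Assumption 5, a random key with offset $z$ is indistinguishable from a uniform triple, with advantage at most $2^{-\kappa}$. This holds even given $z$, since the reduction can shift its challenge.

### 5.2 The proof system

Fix an $\mathsf{NP}$ relation computed by a circuit of size $\mathrm{poly}(\kappa)$. The standard reduction maps its instances to three-coloring instances, and maps witnesses in both directions. We may take all these graphs to have the same number of vertices and the same number $h$ of edges.

A proof is made under a *commitment key* $K$ and *challenge keys* $C=(C_1,\dots,C_{\kappa h})$. For each $j$, the prover independently does the following.

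1. It permutes the three colors at random and encrypts each vertex's color under $K$. These ciphertexts are the *commitments*.
2. For each edge $i\in[h]$, it encrypts under $C_j[i]$ the colors of the two endpoints and the coins used in their commitments.

*Honest* challenge keys are random keys with independent uniform offsets $i_j\in[h]$. A checker who knows their exponents decrypts the message for edge $i_j$ in each round $j$. It *accepts* if the proof is well formed and each of these messages opens the two commitments to distinct colors. The checker does not need the exponents of $K$. Proofs made from a witness are always accepted.

**Lemma 12.**

1. If $K$ is lossy, then for every $C$ the distribution of the proof is the same for all witnesses of an instance.
2. There is a polynomial-time extractor with the following property for large $\kappa$. Let a circuit of size $2^{\kappa/2}$ receive honest challenge keys and output the exponents of a key $K$, an instance and a proof. The extractor receives this output. The probability that $K$ has offset zero, the proof is accepted under $K$, and the extractor finds no witness is at most $2^{-\kappa/2}$.

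*Proof.* (1) In round $j$, at most one key $C_j[i]$ has offset zero. The messages for all other edges are uniform and independent. The remaining message, if there is one, contains a uniform pair of distinct colors and fresh coins, which determine two of the commitments. All other commitments are uniform and independent because $K$ is lossy. Nothing in this description depends on the coloring.

(2) The extractor decrypts the commitments. If some round contains a proper coloring, it returns the corresponding witness. Otherwise each round $j$ has a first edge $b_j$ whose endpoints do not decrypt to distinct colors. By (1) in Section 5.1, a commitment under a key of offset zero opens to only one value. Acceptance therefore requires $i_j\ne b_j$ for every $j$.

This last event can be tested from the circuit's output and the offsets $i_j$ alone. Replacing all the $C_j$ by uniform triples changes its probability by at most $\kappa h2^{-\kappa}$. After the replacement, the $i_j$ are independent of the $b_j$. The probability is then at most $(1-1/h)^{\kappa h}\le e^{-\kappa}$. ∎

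**Fair coins.** A prover needs uniform elements of $\mathbb Z_q$ and uniform permutations of three colors. Our circuits draw all of these at the start by bounded rejection sampling. This fails with a probability of at most $1/64$ that does not depend on the data, and the circuit then outputs a fixed string. Conditioned on success, the samples are exactly uniform. Mixing with a fixed output preserves privacy, so this step matters only for utility.

Below we always have $\kappa\ge m$. All circuits in the security arguments have size $\mathrm{poly}(n)=2^{O(\sqrt m)}$, which is below $2^{\kappa/2}$ for large $m$.

## 6 Hard programs for pure differential privacy

We prove Lemma 9. Put $\kappa=m^2E$. A *tag* is a triple $(a,K,C)$, where $a\in\{0,1\}^m$ and $K,C$ are arbitrary keys. Its statement has two kinds of witnesses:

- a string $b$ with $R(a,b)$;
- a *trapdoor*, meaning exponents $(u,v,z)$ of $K$ with $z\ne0$.

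Proofs of this statement under $(K,C)$ have a fixed length $\ell\le\kappa^c$. This defines the constant $c$.

### 6.1 The circuit

The circuit $\psi_0$ reads $2\ell$ tag records and $m$ trapdoor records. If some tag occurs $\ell+\mu$ times with $\mu>0$, it is the *majority tag*. Otherwise we set $\mu=0$. When there is a majority tag, let $\nu\le m$ count the trapdoor records that contain a trapdoor for its key $K$.

The circuit follows one of three branches.

- With probability $1/64$, it outputs a uniform $\ell$-bit string.
- With probability $1/64$, it *guesses*. If $\mu>0$, then with probability $2^{\mu-\ell}$ it draws a uniform $b$. If $R(a,b)$ holds, it outputs a proof made from $b$.
- With probability $62/64$, it *uses the data*. If $\mu,\nu>0$, then with probability $2^{\mu-\ell}2^{\nu-m}$ it outputs a proof made from the trapdoor.

A branch that outputs no proof outputs a uniform string.

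**Claim 13.** If $\Phi$ is true, then $\psi_0$ is $(\ln320)$-private.

*Proof.* Let $P_x(o)$ and $Q_x(o)$ be the probabilities that the second and third branches, once chosen, produce $o$ as a proof. Put $F_x(o)=2^{-\ell}+P_x(o)+Q_x(o)$. Then
$$F_x(o)/64\le\Pr[\psi_0(x)=o]\le F_x(o).$$
It suffices to show $F_x\le5F_{x'}$ for neighbors $x,x'$.

If $\mu(x)\le1$, then $F_x\le5\cdot2^{-\ell}\le5F_{x'}$. Otherwise $x$ and $x'$ have the same majority tag. If they differ in a tag record, then $\nu$ is unchanged and $F_x\le2F_{x'}$.

Suppose they differ in a trapdoor record. Then $P_x=P_{x'}$, and $Q_x\le2Q_{x'}$ unless $\nu(x)=1$ and $\nu(x')=0$. In that remaining case a trapdoor exists, so $K$ is lossy. By Lemma 12, proofs made from any valid $b$ have the same distribution as proofs made from the trapdoor. Since $\Phi$ is true, a uniform $b$ is valid with probability at least $2^{-m}$. Hence $Q_x\le2P_{x'}$, and $F_x\le3F_{x'}$. ∎

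Apply Lemma 2 to obtain a $1$-private circuit on $512(2\ell+m)$ records. For large $m$ this number is at most $\kappa^{c+1}\le n$. Add ignored records to reach $n$.

### 6.2 The test

Given $a$, the test draws uniform exponents for $K$ and honest challenge keys $C$. It fills every tag record with $(a,K,C)$, every trapdoor record with the exponents of $K$, and every ignored record with zeros. The output passes if the checker accepts it.

Unless $K$ has offset zero, we have $\mu=\ell$ and $\nu=m$. Our circuit therefore passes with probability at least $\frac{62}{64}\cdot\frac{63}{64}-\frac1q\ge0.95$.

For soundness, let $a$ be a counterexample and let $\psi'$ be a weakly private circuit of size $\mathrm{poly}(n)$. Consider the same experiment with all $512m$ trapdoor records set to zero.

This experiment does not use the exponents of $K$. Replacing $K$ by a random key of offset zero therefore changes the acceptance probability by at most $2^{-\kappa}$. After the replacement, the statement has no witness of either kind. By Lemma 12, acceptance then has probability at most $2^{-\kappa/2}$.

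Now restore the trapdoor records one at a time, applying Definition 1 at each step. The probability of passing the real test is at most
$$4^{512mE}\left(2^{-\kappa}+2^{-\kappa/2}+512m\,2^{-m^2E}\right).$$
Since $\kappa=m^2E$, this tends to zero. This proves Lemma 9. ∎

## 7 Hard statistical tasks

We prove Lemma 10. The preceding argument needed the trapdoor to lie in few records, and additional samples would defeat it. We now give each record its own secret. Every successful efficient program will reveal one such secret with a small probability, in executions that it cannot recognize.

Put
$$M=n/1024,\qquad\kappa=8M,\qquad\lambda=mE,\qquad t=m+\lambda+6 .$$
For large $m$, admissibility gives $t\le M$.

### 7.1 The task and the test

A *tag* is now a tuple $(a,vk,L,K,C)$, where $vk$ is a signature verification key, $L$ and $K$ are keys, and $C$ is a list of challenge keys. A record consists of a tag, an *identity* $w\in\{0,1\}^\lambda$ and a string $\sigma$. It is *valid* if the tag is well formed and $\sigma$ is a signature on $w$ under $vk$.

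A *token* is a triple $(\mathbf c,f,\pi)$ with $\mathbf c\in(G^2)^\lambda$ and $f\in[2^M]$. Here $\pi$ is a proof under commitment key $K[f]$ and challenge keys $C$. Its statement has two kinds of witnesses:

- a string $b$ with $R(a,b)$;
- a tuple $(w,\sigma,e,\mathbf r,\mathbf s)$ such that $\sigma$ is a signature on $w$, $e\in[2^t]$, and $\mathbf c=\mathrm{Enc}_{L[e]}(w;\mathbf r,\mathbf s)$.

A *setup* for $a$ consists of the following independent choices:

- a signature key pair;
- a random key $L$ with a uniform offset $e^*\in[2^t]$;
- a random key $K$ with a uniform offset $f^*\in[2^M]$;
- honest challenge keys $C$.

A setup defines a distribution on valid records, which share its tag and carry signed uniform identities. Its correct outputs are the tokens accepted by the checker. The task consists of these pairs, for all $a$ and all setups.

Given $a$ and a circuit $\psi'$ on $N$ records, the test draws a setup and $N$ independent records, and checks whether $\psi'$ outputs a correct token. The first property in Lemma 10 follows by averaging over the setup.

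### 7.2 A private solution

The circuit $\psi_0$ reads $2M$ records. If $M+\mu$ valid records share a tag, with $\mu>0$, that tag is the majority tag. Otherwise $\mu=0$ and the output is $\bot$.

If $\mu>0$, the circuit continues with probability $2^{\mu-M}$ and outputs $\bot$ otherwise. When it continues, it draws a uniform $f\in[2^M]$ and follows one of three branches.

- With probability $1/64$, it outputs $\bot$.
- With probability $1/64$, it draws uniform $b$ and $w'$. If $R(a,b)$ fails, it outputs $\bot$. Otherwise it sets $\mathbf c=(g^{r_j},L_1^{r_j}g^{w'_j})_{j\le\lambda}$ with uniform $r_j$, and outputs a token whose proof is made from $b$.
- With probability $62/64$, it takes $(w,\sigma)$ from the first valid record with the majority tag. It draws a uniform $e\in[2^t]$ and sets $\mathbf c=\mathrm{Enc}_{L[e]}(w)$. It outputs a token whose proof is made from the second kind of witness.

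**Claim 14.** If $\Phi$ is true, then $\psi_0$ is $(\ln64,\,2^{1-M})$-private.

*Proof.* Fix neighbors $x,x'$. The output $\bot$ always has probability at least $1/64$, so its probability ratio is at most $64$. If $\mu(x)\le1$, all tokens together have probability at most $2^{1-M}$ under $x$, and we are done.

Otherwise $x$ and $x'$ have the same majority tag. At most one value of $f$ gives $K[f]$ offset zero. Tokens with that value have total probability at most $2^{-M}$. For every other $f$, Lemma 12 shows that the distribution of $\pi$, given the tag, $\mathbf c$ and $f$, does not depend on the witness. It remains to compare the probabilities of $\mathbf c$.

Let $U$ be the uniform distribution on $(G^2)^\lambda$. Let $Y_w$ be the distribution of $(g^{r_j},L_1^{r_j}g^{w_j})_j$. Put $\iota=2^{-t}$ if the offset of $L$ lies in $[2^t]$, and $\iota=0$ otherwise. Given that the circuit continues, it outputs a token containing $\mathbf c$ with probability
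$$\frac{62}{64}\Bigl((1-\iota)\,U(\mathbf c)+\iota\,Y_w(\mathbf c)\Bigr)+\frac1{64}\Pr_b[R(a,b)]\;2^{-\lambda}\sum_{w'}Y_{w'}(\mathbf c).$$
Only the term with $\iota Y_w$ depends on more than the tag. Since $\Phi$ is true, the last summand is at least $2^{-6-m-\lambda}Y_w(\mathbf c)\ge\iota Y_w(\mathbf c)$. The whole expression thus changes by a factor of at most two between $x$ and $x'$. So does the probability of continuing. Each remaining token has probability ratio at most four. ∎

Lemma 2 gives a circuit on $1024M=n$ records that is $(1,2^{-n/1024})$-private. On samples from any setup we have $\mu=M$. The circuit therefore succeeds with probability at least $\frac{62}{64}\cdot\frac{63}{64}\ge0.95$.

### 7.3 Soundness of the test

Let $a$ be a counterexample. Suppose that a circuit $\psi'$ of size $\mathrm{poly}(n)$ on $N$ records passes with probability $p\ge0.03$. We show that it is not weakly private.

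Let $w_1,\dots,w_N$ be the sampled identities, and let $u$ be the first exponent of $L$. Say that $\mathbf c$ *decodes to* $y\in\{0,1\}^\lambda$ if $c_{j,2}/c_{j,1}^u=g^{y_j}$ for every $j$. Define three events:

- $\mathsf{Acc}$: the output is a correct token;
- $\mathsf{Own}$: $\mathsf{Acc}$ holds and $\mathbf c$ decodes to one of $w_1,\dots,w_N$;
- $\mathsf{Other}$: $\mathsf{Acc}$ holds and $\mathbf c$ decodes to some other string.

**Claim 15.** $\Pr[\mathsf{Own}]\ge(p-o(1))\,2^{-t}$ and $\Pr[\mathsf{Other}]\le(2p+o(1))\,2^{-t}$.

*Proof.* Write $\approx$ for equality up to an additive $O(2^{-\kappa/2})$.

*Step 1: the event $f=f^*$ is nearly independent of the three events.* Let $X$ be any of them. It can be tested without the exponents of $K$. If $K$ is replaced by a uniform triple, then $f^*$ becomes independent of both $X$ and $f$. The replacement changes $\Pr[X]$ and $\Pr[X\wedge f=f^*]$ by at most $2^{-\kappa}$ each. Hence
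$$\Pr[X\wedge f=f^*]\approx2^{-M}\Pr[X].\tag{2}$$

*Step 2: extraction.* When $f=f^*$, the commitment key $K[f]$ has offset zero, and we run the extractor of Lemma 12. Since $a$ is a counterexample, any witness it finds has the form $(w,\sigma,e,\mathbf r,\mathbf s)$. If $w\notin\{w_1,\dots,w_N\}$, then $(w,\sigma)$ is a forgery. It is found by a circuit that makes $N$ signing queries and generates the other keys itself, so this case has probability at most $2^{-\kappa}$.

Let $\mathsf{Ext}$ be the event that $\mathsf{Acc}$ holds, $f=f^*$, and the extractor returns a witness with $w\in\{w_1,\dots,w_N\}$. By Lemma 12 and (2),
$$\Pr[\mathsf{Acc}\wedge f=f^*\wedge\neg\mathsf{Ext}]\approx0,\qquad\Pr[\mathsf{Ext}]\approx2^{-M}p.\tag{3}$$

*Step 3: the witness is nearly independent of $e^*$.* On $\mathsf{Ext}$, equation (1) gives
$$c_{j,2}/c_{j,1}^u=g^{\,w(j)+(e^*-e)s_j},$$
where $w(j)$ is the $j$th bit of the extracted identity. Consider the events
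$$X_1=\mathsf{Ext}\wedge(e^*=e),\qquad X_2=\mathsf{Ext}\wedge(\mathbf s\ne0)\wedge\bigl(w+(e^*-e)\mathbf s\in\{0,1\}^\lambda\bigr).$$
The event $X_1$ implies $\mathsf{Own}$. The event $\mathsf{Other}\wedge\mathsf{Ext}$ implies $X_2$, because with $\mathbf s=0$ the ciphertext decodes to $w$. For a fixed witness, exactly one value of $e^*$ meets the condition in $X_1$. At most two values meet the condition in $X_2$, as one sees from a coordinate with $s_j\ne0$.

The events $\mathsf{Ext}$, $X_1$ and $X_2$ can be tested using $e^*$ but neither of the other exponents of $L$. If $L$ is replaced by a uniform triple, then $e^*$ becomes independent of $\mathsf{Ext}$ and of the extracted witness. Therefore
$$\Pr[X_1]\approx2^{-t}\Pr[\mathsf{Ext}],\qquad\Pr[X_2]\le2^{1-t}\Pr[\mathsf{Ext}]+O(2^{-\kappa/2}).$$

Combining this with (2) and (3) gives
$$2^{-M}\Pr[\mathsf{Own}]\ge2^{-t-M}p-O(2^{-\kappa/2}),$$
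$$2^{-M}\Pr[\mathsf{Other}]\le2^{1-t-M}p+O(2^{-\kappa/2}).$$
After multiplication by $2^M$, the error is $O(2^{-3M})=o(2^{-t})$. ∎

Put $\omega=\Pr[\mathsf{Own}]$. For large $m$, Claim 15 gives $\omega\ge0.02\cdot2^{-t}$ and $\Pr[\mathsf{Other}]\le3\omega$.

Let $S_i$ be the set of correct tokens whose ciphertext decodes to $w_i$. Replace record $i$ by a fresh sample. The input again consists of $N$ independent samples, and $w_i$ is now uniform and independent of the execution. The output then lies in $S_i$ with probability
$$2^{-\lambda}\bigl(\Pr[\mathsf{Own}]+\Pr[\mathsf{Other}]\bigr)\le4\omega\,2^{-\lambda}.$$

Suppose $\psi'$ were weakly private. Once the setup and all sampled records are fixed, $S_i$ is a fixed event and the two datasets are neighbors. Apply Definition 1, average, and sum over $i$:
$$\omega\ \le\ \sum_{i=1}^N\Pr[\psi'(x)\in S_i]\ \le\ 4N\,4^E\,2^{-\lambda}\,\omega+N\,2^{-m^2E}.$$
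We have $N=2^{O(\sqrt m)}$ and $\lambda=mE$, so the first term on the right is $o(\omega)$. The second is $o(2^{-t})$, and hence also $o(\omega)$. This contradiction proves Lemma 10 and completes the proof of Theorem 8. ∎

## 8 Related work

The closest work is that of Gaboardi, Nissim and Purser [15], whose circuit model we use. Bun, Gaboardi and Glinskih [8] showed that deciding privacy of Boolean programs with loops is $\mathsf{PSPACE}$-complete, and that approximating it is $\mathsf{PSPACE}$-hard. Barthe et al. [3] gave decidability and undecidability results for programs that sample real numbers. Murtagh and Vadhan [24] determined the complexity of optimal composition. These results concern a fixed program or a fixed list of parameters.

Gaboardi, Hay and Vadhan [14] identify expressivity as a main design criterion for privacy frameworks. Privacy wrappers [20, 23] obtain it by treating an untrusted function as a black box, and Linder et al. [23] prove query lower bounds for them. Our lower bounds allow the programmer to inspect the code, spend unlimited time rewriting it, and supply a proof to a SAT-aided checker.

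The upper bounds in Section 3 apply classical approximate counting [18, 29]. Related Arthur–Merlin protocols are known for statistical distance [5].

Signatures were used to make private data release hard by Dwork et al. [12]. Bun, Chen and Vadhan [7] combined signed records with witness-indistinguishable proofs to separate computational from statistical privacy, and the task in Section 7 follows that pattern. Bun et al. [9] used rerandomizable encryption to separate privacy from replicability for statistical tasks.

Adding a trapdoor as an alternative witness goes back to Feige, Lapidot and Shamir [13]. Switching between hiding and binding keys, as in Section 6, follows Groth, Ostrovsky and Sahai [19]. Extracting on a rare hidden branch, as in the first two steps of Claim 15, is the method of Kalai, Khurana and Sahai [21]. Our addition is to use a guessed witness as the source of privacy, so that the privacy of any useful efficient program implies a $\forall\exists$ statement.

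## 9 Conclusions and future work

**Which solver is needed.** Once slack is allowed, verifying loop-free programs needs no counting solver. A SAT solver suffices at a cost polynomial in $e^\varepsilon$ and the inverse of the additive slack in $\delta$. One further quantifier handles pure privacy and exponentially small $\delta$. Under subexponential DDH and a non-collapsing hierarchy, annotations and rewriting cannot replace that quantifier. For exponentially small $\delta$, additional samples cannot replace it either.

**Limits of the lower bounds.** Our hard programs are cryptographic constructions with long records, so the results do not identify a standard mechanism that is hard to certify. The original program in Section 7 has an exponentially small but positive $\delta$. We do not know whether the statement about additional samples holds when the original program is purely private.

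**Assumptions.** Theorem 8 shows that the hypothesis $\Pi_2^p\not\subseteq\mathsf{MA}^{\mathsf{NP}}$ is necessary for our lower bounds. We leave open whether DDH can be replaced by one-way functions or removed.
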